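# ReLU Networks on Nearly Orthogonal Data: Lookup Tables and a Sharp Threshold for the Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ orthogonal inputs, a two-layer ReLU network trained by gradient flow from small initialization finds an interpolator whose squared norm is within a constant factor of the minimum, already at logarithmic width (Town et al., 2026). We study how much orthogonality this requires. We construct unit inputs, all labelled $1$, whose inner products are at most $(1+\varepsilon)/n$ in absolute value, and which one neuron fits with squared norm $\Theta(\sqrt n)$. On them, a randomly initialized network of width $m\gtrsim\log n$ converges to an interpolator of squared norm $\Theta(\sqrt{n\min(m,n)})$. For $m\ge n$ it learns a lookup table, with separate neurons for a constant fraction of the inputs. The threshold $1/n$ is sharp, including its constant. With the same labels and inner products at most $(1-\varepsilon)/n$ in absolute value, the flow reaches any fixed relative loss with squared norm $O(\sqrt n)$, and interpolates with squared norm $O(n^{1-c})$.

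## 1 Introduction

Small initialization is widely believed to steer gradient methods towards interpolators of small norm. For ReLU networks with the square loss, the clearest evidence comes from orthogonal inputs. Boursier et al. (2022) proved that an exponentially wide network finds a minimum-norm interpolator. Town et al. (2026) described the saddle-to-saddle dynamics at every width $m\gtrsim\log n$ up to an exponential one. Over a large range of widths, they deduced that the learned squared norm has the optimal order $\sqrt n$.

Orthogonal data is meant to model high-dimensional data, and Town et al. propose weakly interacting inputs as a next step. One might expect their bound to hold whenever the Gram matrix is close to the identity, since a single neuron then still fits positive labels at cost $O(\sqrt n)$. We show that it fails by a polynomial factor, and we locate where the failure begins.

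**Contributions.** The *coherence* of unit inputs is $\max_{i\ne l}|x_i^\top x_l|$. We write $\theta_{\rm opt}$ for a minimum-norm interpolator.

**Theorem 1 (Informal).** *Fix $\varepsilon\in(0,1)$. Let all labels be $1$, let $\log n\lesssim m\le\exp(n^{1/8})$, and let the initialization be small. The following hold with high probability.*

1. *On some dataset of coherence at most $(1+\varepsilon)/n$, gradient flow interpolates with $\|\theta\|^2/\|\theta_{\rm opt}\|^2=\Theta(\sqrt{\min(m,n)})$. The lower bound applies as soon as the loss is below a fixed fraction of its initial value.*
2. *On every dataset of coherence at most $(1-\varepsilon)/n$, gradient flow interpolates. The ratio is $O(1)$ until any fixed fraction of the initial loss is reached, and $O(n^{1/2-c})$ at all times.*

The Gram matrix in the first part is within $\varepsilon$ of the identity in operator norm, and the conclusion survives small perturbations of the inputs. We also give one dataset on which widening the network from order $\log n$ to $n$ raises the ratio from $O(\sqrt{\log n})$ to $\Theta(\sqrt n)$. The tendency of wider networks to learn smaller interpolators, which Town et al. observe on orthogonal data, can therefore reverse.

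### 1.1 Related work

**Orthogonal and nearly orthogonal data.** Boursier et al. (2026) showed that exact norm minimization on orthogonal data needs exponential width. Dana et al. (2025) proved interpolation at logarithmic width for weakly interacting inputs, without a comparison to the minimal norm. For unit inputs and labels, they require the Gram matrix $G$ to satisfy $\|G-I\|_{\rm op}<1/(2\sqrt n)$. Lai et al. (2026) obtained nearly minimal norm on high-dimensional data, for one or two neurons with fixed output weights and a prescribed initialization. Their deterministic condition, like that of Frei et al. (2023) for classification, asks for coherence at most $1/(Cn)$ with a large constant $C$. In our setting, the critical constant is $C=1$.

**Failures of norm minimization.** A single ReLU neuron need not minimize the norm, but it loses at most a factor of two (Vardi and Shamir, 2021). On strongly correlated inputs, a two-layer network can collapse to one neuron when a smaller-norm interpolator exists (Chistikov et al., 2023). The early alignment of neurons (Maennel et al., 2018) can also prevent interpolation (Boursier and Flammarion, 2025). In our example the flow does interpolate, and it misses a one-neuron solution. We know of no earlier work exhibiting a growing gap for this model on nearly orthogonal data.

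**Techniques.** The construction embeds a $k$-winners-take-all circuit (Majani et al., 1988) in the training dynamics. It exploits the observation of Town et al. that the logarithm of a small neuron's norm carries memory across saddles. We also use the idea that an unfitted input keeps its active neurons (Dana et al., 2025), expansions of neurons in the inputs (as in Lai et al., 2026), and the Łojasiewicz length argument (see Kurdyka, 1998).

## 2 Setting

The network is
$$h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \sigma(z)=\max\{z,0\}.$$
The inputs $x_1,\dots,x_n$ lie in a Euclidean space of any dimension at least $n$. They form the rows of $X$, and $G=XX^\top$.

**Assumption 1.** All labels equal $1$, and $\lambda I\preceq G\preceq 2I$ for some $\lambda\in(0,1]$.

Write $z_{ij}=w_j^\top x_i$, $h_i=h_\theta(x_i)$ and $r_i=1-h_i$. The loss is $\mathcal L=\frac12\|r\|^2$; dividing it by $n$ would only rescale time. Neuron $j$ is *active* on input $i$ if $z_{ij}>0$, and *inactive* if $z_{ij}<0$. A *gradient flow* is a locally absolutely continuous curve satisfying, for almost all $t\ge0$,
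$$\dot a_j=\sum_i r_i\,\sigma(z_{ij}),\qquad \dot w_j=a_j\sum_i g_{ij}r_ix_i,\tag{1}$$
with measurable *gates* $g_{ij}(t)\in\partial\sigma(z_{ij}(t))$. Every solution of the Clarke differential inclusion has this form. Our results hold for all such curves, so no convention for $\sigma'(0)$ is needed.

We use the same initialization as Town et al.

**Assumption 2.** $a_j(0)=\alpha s_j$ and $w_j(0)=\alpha u_j$, where the signs $s_j$ and the unit directions $u_j$ are independent and uniform.

Then $|a_j|=\|w_j\|$ at all times, and $a_j$ keeps its sign (Du et al., 2018). We write $J_+$ for the set of positive neurons.

**Minimal norm.** The function $\sigma(v^\top x)$ with $v=X^\top G^{-1}\mathbf 1$ interpolates the data. Also, every interpolator satisfies $\sqrt n\le\sqrt2\sum_j|a_j|\|w_j\|$. Hence
$$\sqrt{n/2}\le\tfrac12\|\theta_{\rm opt}\|^2\le\sqrt{n/\lambda}.\tag{2}$$

**Neuron dynamics.** By (1),
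$$\dot z_{ij}=a_jd_{ij},\qquad d_{ij}:=\sum_l G_{il}\,g_{lj}\,r_l.$$
We call $d_{ij}$ the *drive* of input $i$ in neuron $j$.

## 3 Construction and limit dynamics

Let $n$ exceed a sufficiently large absolute constant. Choose integers $k,q$ with
$$1\le k\le q/10^4,\qquad q\le n/100,$$
and put $p=n-q-2$. Split $[n]$ into a set $P$ of $p$ *inhibitors*, a set $F$ of two *switches*, and a set $K$ of $q$ *keys*. Let $Q=P\cup F$. Define $\gamma,\beta,\zeta>0$ by
$$\gamma(p+1)+\beta\left(k-\tfrac12\right)=1,\qquad \beta=\frac{\gamma}{2q},\qquad \zeta=\frac{4\gamma q}{p}.$$
The Gram matrix has unit diagonal, and for $i\neq l$,
$$G_{il}=\begin{cases}\zeta&\text{if both are inhibitors,}\\ -\gamma&\text{if exactly one is a key,}\\ -\beta&\text{if both are keys,}\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
The coherence is $\gamma$, and
$$\frac1{n-q}<\gamma<\frac1{n-q-1},\qquad \|G-I\|_{\rm op}\le4\gamma q+\gamma\sqrt{nq}\le\tfrac32\sqrt{q/n}.\tag{4}$$
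So $G$ is the Gram matrix of unit vectors. Assumption 1 holds with $\lambda=0.8$ for these vectors and all nearby ones.

We now describe the dynamics informally. The proof is in Appendix B.

Early in training $r\approx\mathbf 1$. With $g_j(S)=\sum_{i\in S}g_{ij}$, the drives are then close to the *ideal drives*
$$\bar d_{ij}=\begin{cases}(1-\zeta)g_{ij}+\zeta g_j(P)-\gamma g_j(K)&i\in P,\\ g_{ij}-\gamma g_j(K)&i\in F,\\ \gamma\big(p+1-g_j(Q)\big)+\beta\big(k+\frac12-g_j(K)\big)-(1+\beta)(1-g_{ij})&i\in K.\end{cases}\tag{5}$$
The inhibitors excite one another, so every positive neuron activates all of them. The switches keep their initial states. What happens to the keys depends on the number of active switches.

For $f\in\{0,1,2\}$, let $J_f$ be the set of positive neurons initially active on exactly $f$ switches. The table defines the set $K_j$ of keys that neuron $j$ will retain.

| Class | Ideal drive of an active key | $K_j$ |
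|---|---|---|
| $J_2$ | negative | empty |
| $J_1$ | $\beta(k+\frac12-g_j(K))$ | the $k$ keys with the largest $u_j^\top x_i$ |
| $J_0$ | positive | all initially active keys |

Each retained key lowers the squared growth rate of a neuron, which is of order $n$, by about $1$. So the class $J_2$ grows first, and it fits $Q$. At that time, a neuron with $s$ keys has norm $\alpha^{\Theta(s/n)}$. It then grows at rate about $\sqrt s$, so it needs a further time of order $(\sqrt s/n)\log(1/\alpha)$.

Hence *the neurons with fewer keys arrive first, although they grow more slowly*. The class $J_1$ fits
$$K^\star:=\bigcup_{j\in J_1}K_j,$$
at a cost in $\frac12\|\theta\|^2$ of at least about $1/\sqrt k$ per key. The class $J_0$ arrives last and fits the remaining keys.

## 4 Large-norm interpolation

We need the following properties of the signs and directions.

**Assumption 3.**

1. For each $j$, the numbers $u_j^\top x_i$ are nonzero and distinct. They are positive for at least $p/3$ inhibitors and at least $q/3$ keys.
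2. $J_2\neq\emptyset$, and every key belongs to $K_j$ for some $j\in J_0$.
3. $|K^\star|\ge\min(q,mk)/96$.

**Proposition 1.** *Assumption 3 holds with probability at least $1-2me^{-c_0q}-ne^{-m/96}$, where $c_0=1/14400$.*

**Theorem 2.** *Take the inputs (3), and fix signs and directions satisfying Assumption 3. There is $\alpha^*>0$ such that, for $\alpha<\alpha^*$, every gradient flow has the following properties.*

1. *It converges to an interpolator $\theta_\infty$ with $\frac12\|\theta_\infty\|^2\le\sqrt n+2\sqrt{q\min(m,q)}$.*
2. *At every $t\in[0,\infty]$ with $\mathcal L(t)\le\min(q,mk)/1000$,*
$$\tfrac12\|\theta(t)\|^2\ge\frac{\min(q,mk)}{200\sqrt k}.$$
3. *In $\theta_\infty$, each neuron of $J_1$ is active on at most $k$ training inputs. These neurons supply at least $99\%$ of the output at every key of $K^\star$.*

*The same holds, with the same $\alpha^*$, for all inputs in a neighbourhood of the given ones. Both $\alpha^*$ and the neighbourhood may depend on the signs and directions.*

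**Corollary 1.** *Fix $\varepsilon\in(0,1]$. There is $c>0$ such that the following holds for large $n$ and $200\log n\le m\le e^{cn}$. There are two datasets of unit inputs, each with coherence at most $(1+\varepsilon)/n$ and $\|G-I\|_{\rm op}\le\varepsilon$. On each, with probability at least $1-2/n$ and for all small $\alpha$, gradient flow interpolates, and the ratio $\|\theta_\infty\|^2/\|\theta_{\rm opt}\|^2$ is as follows.*

1. *On the first dataset it is $\Theta(\sqrt{\min(m,n)})$.*
2. *On the second, which does not depend on $m$, it is $O(\sqrt m)$ for every $m$, and $\Theta(\sqrt n)$ for $m\ge n$.*

*The implied constants depend only on $\varepsilon$. The lower bounds hold whenever $\mathcal L(t)\le c\,\mathcal L(0)$.*

*Proof.* Take $q=\lfloor\varepsilon^2n/100\rfloor$, with $k=\lceil q/m\rceil$ and $k=1$ respectively. Apply (2), (4), Proposition 1 and Theorem 2. ∎

No way of sharing the labels among $m$ positive neurons forces a larger order. Indeed, if nonnegative vectors $f_1,\dots,f_m\in\mathbb R^n$ sum to $\mathbf 1$, then
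$$\sum_j\|f_j\|\le\sqrt{n\min(m,n)},\tag{6}$$
because $\sum_j\|f_j\|^2\le n$ and $\sum_j\|f_j\|_1=n$. One neuron can produce the outputs $f_j$ at cost at most $\|f_j\|/\sqrt\lambda$.

The large norm is also a property of the learned function. For standard Gaussian $x$ we have $\sqrt{2\pi}\,\mathbb E\,h_\theta(x)=\sum_ja_j\|w_j\|$, and the negative neurons stay $O(\alpha)$ by Lemma 1. So every network computing $h_{\theta_\infty}$ has squared norm at least $\|\theta_\infty\|^2-O(\alpha^2)$.

**Sketch of proof.** Many neurons grow at once, and they can push outputs above the labels. The main difficulty is to show that this does not reactivate the keys they discarded.

- *Selection.* The signs in (5) give the activation patterns and the growth exponents.
- *First jump.* The class $J_2$ acts as one neuron. Its overshoot is too small to undo the selection.
- *Later jumps.* The trajectory has length $O(n)$, uniformly in $\alpha$. Consequently a positive neuron can shrink only by a factor independent of $\alpha$. Once a neuron has grown along its keys, their negative correlations keep all other inputs inactive forever. We therefore never need to resolve the individual later saddles.

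## 5 Implicit bias below the threshold

**Theorem 3.** *Fix $\chi\in[0,1)$. There are $C,c>0$, depending only on $\chi$, such that the following holds for $n\ge C$ and $\log m\le n^{1/8}$. Let the labels be $1$, and let the inputs be unit vectors with*
$$\sum_{l\ne i}G_{il}^2\le\chi^2/n\qquad\text{for every }i.\tag{7}$$
*With probability at least $1-n(3/4)^m-2e^{-n^{1/4}}$, for all $\alpha\le e^{-Cn}/\sqrt m$, every gradient flow converges to an interpolator and satisfies*
$$\|\theta(t)\|^2\le C\min\left\{\sqrt n\left(\frac{\mathcal L(0)}{\mathcal L(t)}\right)^{C},\ n^{1-c}\right\}\qquad\text{for all }t\geq 0.$$

Condition (7) holds when the coherence is at most $\chi/n$. It also holds, with $\chi=1/2$, under the condition of Dana et al. Together with Corollary 1, this proves Theorem 1.

The constant $1$ appears for a simple reason. An unfitted input contributes $1$ to its own drive, and under (7) all the others together contribute at most about $\chi$ in absolute value. Unfitted inputs therefore keep their random activation patterns. A large set of them overlaps substantially with the patterns of all but a few neurons. As the outputs on that set are small, those neurons have small total norm.

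## 6 Conclusion

The constant-factor guarantee of Town et al. cannot be extended to all inputs of coherence $(1+\varepsilon)/n$, at any width in their mildly overparameterized regime. Below coherence $1/n$ it persists at every fixed relative loss, for constant labels.

Some questions remain. At exact convergence below the threshold we prove $O(n^{1-c})$. This separates the two regimes for $m\ge n$, but we do not know whether $O(\sqrt n)$ holds. Theorem 3 does not cover general labels, in particular labels of both signs. Finally, our example is finely tuned, and we do not quantify its $\alpha^*$. It describes the worst case and makes no claim about typical random inputs.

## References

- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- E. Boursier, M. Bowditch, M. Englert, R. Lazić. Favorability of loss landscape with regularization requires both large overparametrization and initialization. *TMLR*, 2026. arXiv:2505.22578.
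- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- D. Chistikov, M. Englert, R. Lazić. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. *NeurIPS*, 2023.
- L. Dana, L. Pillaud-Vivien, F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025. arXiv:2502.16977.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
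- K.-W. Lai, G. Wang, M. Tao, V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- E. Majani, R. Erlanson, Y. Abu-Mostafa. On the K-winners-take-all network. *NIPS*, 1988.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

# Appendix

## A Technical background

We work under Assumptions 1 and 2, with $\sqrt2m\alpha^2\le1/4$, so that $\|r(0)\|^2\le2n$. In this section $C$ depends only on $\lambda$. Differential relations hold almost everywhere. We write $r_S$ for the restriction of $r$ to $S$, and $r_-=\sigma(-r)$. The vectors $g_j,z_j\in\mathbb R^n$ collect the gates and pre-activations of neuron $j$. Define
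$$h_i^+=\sum_{j\in J_+}a_j\sigma(z_{ij}),\qquad \nu_i=\sum_{j\in J_+}\sigma(z_{ij})^2,\qquad \kappa_i=\sum_ja_j^2g_{ij}^2.$$

Since $\dot z_{ij}=0$ almost everywhere on $\{z_{ij}=0\}$, we have $\frac{d}{dt}\sigma(z_{ij})=g_{ij}\dot z_{ij}$. Together with $\|z_j\|\le\sqrt2|a_j|$, this gives
$$-\dot{\mathcal L}=\|\dot\theta\|^2\ge\lambda\sum_i\kappa_ir_i^2,\tag{8}$$
$$|\dot a_j|\le\|\dot w_j\|\le\sqrt2\,|a_j|\,\|g_j\odot r\|\le2\sqrt n\,|a_j|,\tag{9}$$
$$\max\{|h_i|,h_i^+\}\le\sqrt2\,\kappa_i,\qquad \nu_i\le\sqrt2\,h_i^+.\tag{10}$$

**Lemma 1 (Length).** *For every $s$,*
$$\int_s^\infty\|\dot\theta\|\,dt\le C(1+\|r(s)\|^2).$$
*In particular, $\theta$ converges and $\|\theta\|\le Cn$. Moreover, with $M=e^{Cn}$, positive neurons satisfy $a_j(t)\ge a_j(s)/M$ for $t\ge s$, and negative neurons satisfy $|a_j(t)|\le M\alpha$.*

*Proof.* If $|h_i|\ge1/2$, then $r_i^2\le2|h_i|r_i^2$. Otherwise $|r_i^2-1|\le\frac52|h_i|\le10|h_i|r_i^2$. By (8) and (10),
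$$\operatorname{dist}(2\mathcal L,\mathbb Z)\le10\sum_i|h_i|r_i^2\le C\|\dot\theta\|^2.$$
Thus $\|\dot\theta\|\le-C\dot{\mathcal L}\operatorname{dist}(2\mathcal L,\mathbb Z)^{-1/2}$ when $2\mathcal L\notin\mathbb Z$, and $\dot\theta=0$ at almost all other times. The function $\operatorname{dist}(\cdot,\mathbb Z)^{-1/2}$ has integral $2\sqrt2$ over each unit interval. A change of variables gives the length bound.

If $r_i<0$, then $h_i>1$, so $\kappa_i\ge1/\sqrt2$. Hence $\|r_-\|\le C\|\dot\theta\|$ and $\int_0^\infty\|r_-\|\le Cn$. Since $\dot a_j\ge-\sqrt2|a_j|\|r_-\|$, Grönwall's inequality gives the remaining claims. ∎

Call input $i$ *$\delta$-protected from time $T$* if, for almost all $t\ge T$ with $h_i^+\le\delta$, every positive neuron active on $i$ has $d_{ij}\ge\delta$.

**Lemma 2 (Protected inputs).** *For such an input, $\dot\nu_i\ge\delta\nu_i$ whenever $t\geq T$ and $h_i^+\le\delta$. For $T\le s\le t$,*
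$$\nu_i(t)\ge\min\{\nu_i(s)e^{\delta(t-s)},\ \delta^2/(Cn^2)\}.$$

*Proof.* If $h_i^+\le\delta$, then $\dot\nu_i\ge2\delta h_i^+\ge\delta\nu_i$. By Cauchy–Schwarz and Lemma 1, $(h_i^+)^2\le Cn^2\nu_i$. So this case applies whenever $\nu_i\le\delta^2/(Cn^2)$. ∎

**Lemma 3 (Growth).** *Suppose that on $[s,t]$ a positive neuron satisfies $\dot w=a(v+\psi)$, $\dot a=w^\top(v+\psi)$ and $w^\top v\ge0$, where $v\neq0$ is constant. Then*
$$\Big|\log\frac{a(t)}{a(s)}-\|v\|(t-s)\Big|\le\log2+2\int_s^t\|\psi\|.$$

*Proof.* The function $\phi=a+w^\top v/\|v\|$ lies in $[a,2a]$ and satisfies $|\dot\phi-\|v\|\phi|\le2a\|\psi\|$. Divide by $\phi$ and integrate. ∎

## B Proof of Theorem 2

Fix the signs and directions. Consider any sequence of flows along which $\alpha\to0$ and the inputs converge to those of (3). It suffices to prove the three conclusions eventually along a subsequence: if the theorem failed, some such sequence would consist of counterexamples.

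All asymptotic notation refers to this sequence and is uniform over the time intervals considered. Constants may depend on $n,m,k,q$ and on the signs and directions. The sets $J_f,K_j,K^\star$ and the ideal drives are defined from the limiting inputs. By Assumption 3.1, the signs and order of the initial pre-activations are eventually those of the limit. Put
$$L=\log(1/\alpha),\qquad \ell=1+\zeta(p-1)\in[1,1.05],\qquad \rho^2=p\ell+2.$$
By Lemma 1, negative neurons are always $O(\alpha)$. In particular, $r_i\le1+o(1)$ at all times.

### B.1 Phase 1: Selection of keys

Let $\Sigma=\sum_{j\in J_+}a_j^2$ and $T_0=9/\beta$. Let $T_1$ be the first time at which $\Sigma=\beta/20$. Let $F_j$ be the set of switches on which neuron $j$ is initially active, and put $A_j=P\cup F_j\cup K_j$.

**Lemma 4.** *Eventually $T_0<T_1<\infty$, and the following hold.*

1. *On $[T_0,T_1]$, each positive neuron $j$ is active on $A_j$ and inactive elsewhere.*
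2. *$\int_{T_0}^{T_1}\sqrt\Sigma\,dt=O(1)$.*
3. *For $j\in J_2$, $a_j(T_1)$ is bounded away from zero.*
4. *For $j\in J_0\cup J_1$, $\log a_j(T_1)=-(\Delta_j+o(1))L$. On $J_1$, the constants $\Delta_j$ have a common value $\Delta\in(0,3k/\rho^2]$. On $J_0$, they satisfy $\Delta_j\ge q/(8\rho^2)$.*

*Proof.* On $[0,T_0]$, (9) gives $\theta=O(\alpha)$. So $T_0<T_1$, and $d_{ij}=\bar d_{ij}+o(1)$ on that interval. On all of $[0,T_1]$ we have $|r_i-1|\le\sqrt2\beta/20+o(1)$. The absolute row sums of $G$ are at most $3$, so there
$$|d_{ij}-\bar d_{ij}|\le\beta/4.$$
The residuals are positive, so each positive $a_j$ is nondecreasing. We now read off the signs in (5), using $|z_{ij}|\le\sqrt2a_j$ to bound crossing times.

*Inhibitors and active switches.* While $g_j(P)\ge p/3$, every inhibitor has ideal drive at least $\gamma q/3\ge\beta$. So the active inhibitors stay active, and all are active from time $3/\beta$. An active switch has ideal drive at least $1-\gamma q\ge1/2$, and stays active.

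*Class $J_2$.* From time $3/\beta$, every key has ideal drive at most $-\gamma+\beta(k+\frac12)\le-\beta$. All keys are therefore inactive from time $T_0$.

For $j\in J_0\cup J_1$, suppose that some key of $K_j$ first reaches pre-activation zero at a time $t'\le T_1$. Before $t'$ we have $g_j(K)\ge1$. The inactive switches then have ideal drive at most $-\gamma$, and stay inactive.

*Class $J_0$.* Before $t'$, the keys of $K_j$ have ideal drive at least $\gamma-\beta q=\gamma/2$. So $t'$ does not exist. The other keys have ideal drive at most $-\gamma p/3$ while inactive, so they stay inactive.

*Class $J_1$.* Let $l\in K\setminus K_j$. While $K_j$ is active, $g_j(K)\ge k+g_{lj}$. From time $3/\beta$, this gives $\bar d_{lj}\le-(1-g_{lj})-\beta/2$. So $l$ is inactive from time $T_0$, for as long as $K_j$ remains active.

If $t'\le T_0$, choose $i\in K_j$ with $z_{ij}(t')=0$. Before $t'$ we have $\bar d_{ij}\ge\bar d_{lj}$, so $z_{ij}-z_{lj}$ decreases by at most $o(\alpha)$. Its initial value is at least a constant times $\alpha$. Hence $z_{lj}(t')<0$.

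In either case, $g_j(K)=k$ just before $t'$. The keys of $K_j$ then have ideal drive at least $\beta/2$, which contradicts the definition of $t'$. This proves item 1.

On $[T_0,T_1]$, every positive neuron is active on an input with residual at least $1/2$. By (8), $\sqrt\Sigma=O(\|\dot\theta\|)$. Lemma 1 gives item 2, and $T_1<\infty$ follows from $\Sigma\ge\alpha^2$.

Apply Lemma 3 with $v_j=\sum_{i\in A_j}x_i$ and $\|\psi\|=O(\Sigma)$. This gives
$$\log a_j(T_1)=-L+\|v_j\|T_1+O(1).$$
The limit $\rho_j$ of $\|v_j\|$ satisfies
$$\rho^2-\rho_j^2=2-|F_j|+|K_j|\Big(2\gamma(p+|F_j|)-1+\beta(|K_j|-1)\Big).$$
The last bracket lies in $[0.99,1.01]$ for large $n$. So the difference is zero on $J_2$, has a common value in $(0,3k]$ on $J_1$, and is at least $q/4$ on $J_0$.

The vectors $v_j$ coincide on $J_2$, and $\max_{j\in J_+}\log a_j(T_1)=O(1)$. Hence $\|v_j\|T_1=L+O(1)$ on $J_2$, which gives item 3. Item 4 follows with
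$$\Delta_j=1-\frac{\rho_j}\rho=\frac{\rho^2-\rho_j^2}{\rho(\rho+\rho_j)}.\qquad∎$$

### B.2 Phase 2: Fitting the inhibitors and switches

**Lemma 5.** *Along a subsequence, there are a constant $b>0$ and times $T_2\ge T_1$ at which the following hold.*

1. *$\|r_Q\|=o(1)$ and $\sum_{j\in J_2}a_j^2\le\sqrt n$.*
2. *$z_{ij}\le-b$ for $j\in J_2$ and $i\in K$.*
3. *Each $j\in J_0\cup J_1$ has $\log a_j=-(\Delta_j+o(1))L$ and is active on $K_j$.*
4. *Each $j\in J_1$ is inactive on $K\setminus K_j$.*

*Proof.* **Reduction to one neuron.** On $[T_0,T_1]$, the neurons of $J_2$ have the same gates. By (1), the quantities $a_ja_{j'}-w_j^\top w_{j'}$ for $j,j'\in J_2$ are then constant, and hence $O(\alpha^2)$. So along a subsequence,
$$(a_j,w_j)(T_1)\to\xi_j\,(A,W)\qquad(j\in J_2),$$
where $\xi_j>0$, $\sum_j\xi_j^2=1$ and $A^2=\|W\|^2=\beta/20$. The residuals lie in $[0.9,1.1]$ on $[T_0,T_1]$. Therefore $W$ is a combination of $(x_i)_{i\in Q}$ whose coefficients are positive and within a factor $2$ of each other.

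Let $i,l$ be two inhibitors or the two switches. Put $D=(z_{ij}-z_{lj})_{j\in J_2}$ and $a=(a_j)_{j\in J_2}$. The other neurons are $o(1)$ on $[T_0,T_1]$, so
$$\dot D=-\eta\,aa^\top D+o(\sqrt\Sigma),\qquad \eta\in\{1-\zeta,1\}.$$
The first term does not increase $\|D\|$, so $D(T_1)\to0$ by Lemma 4.2. Thus $W^\top x_i$ has a common value $Z_P$ on $P$ and a common value $Z_F$ on $F$. It follows that
$$W=\frac{Z_P}{\ell}\sum_{i\in P}x_i+Z_F\sum_{i\in F}x_i,\qquad 0<Z_F\le2Z_P.$$

Evolve this neuron from time $0$ by
$$\dot Z_P=\ell A\bar r_P,\qquad \dot Z_F=A\bar r_F,\qquad A^2=pZ_P^2/\ell+2Z_F^2,$$
where $\bar r_P=1-AZ_P$ and $\bar r_F=1-AZ_F$. Both $Z_P$ and $Z_F$ stay positive, since each increases when it is near zero. The pre-activation on every key is $-\gamma(pZ_P/\ell+2Z_F)<0$. So this curve solves (1) without meeting a kink of $\sigma$.

For fixed $T$, the neurons outside $J_2$ remain $o(1)$ on $[T_1,T_1+T]$, by (9). Continuous dependence for smooth differential equations then gives
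$$(a_j,w_j)(T_1+t)\to\xi_j(A,W)(t)\quad\text{uniformly on }[0,T],\qquad j\in J_2.\tag{11}$$
In particular, the key residuals are $1+o(1)$ on this interval.

**The overshoot is small.** Let $R^2=p\bar r_P^2+2\bar r_F^2$. Then $\dot R\le-A^2R$. The norm of the output vector is at least $\sqrt{p+2}-R$ and at most $\sqrt\ell A^2$. Since $R(0)<\sqrt{p+2}$, it follows that $R\to0$, and so $A^4\to p/\ell+2<n$.

Let $t_*$ be the first time at which $\bar r_P=1/2$. Until then $\dot Z_F\le2\dot Z_P$, so $Z_F\le2Z_P$ and $\bar r_F\in[0,1]$. Thus $R(t_*)\le0.51\sqrt p$, and afterwards $A^2\ge\sqrt p/3$. This gives
$$R(t_*+t)\le\sqrt p\,e^{-\sqrt p\,t/3}.\tag{12}$$
If $\bar r_P<0$, then $Z_F\bar r_F\le Z_P$, because $\bar r_F>0$ would force $Z_F<Z_P$. In that case
$$\frac{d}{dt}(AZ_P)=(\ell A^2+pZ_P^2)\bar r_P+2Z_PZ_F\bar r_F\le2Z_P^2(p\bar r_P+1).$$
Hence $\bar r_P\ge-1/p$ always. The total overshoot $\Omega=p(\bar r_P)_-+2(\bar r_F)_-$ is therefore at most $\min\{1,\sqrt pR\}+2R$. Using $\min\{1,y\}\le\sqrt y$ and (12), we obtain
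$$\Omega(t_*+t)\le3\sqrt p\,e^{-\sqrt p\,t/6}.\tag{13}$$

**The selection survives.** Fix $T>t_*$ and $j\in J_0\cup J_1$. Work on $[T_1,T_1+T]$, up to the first time at which one of the sign conditions in items 3 and 4 fails. Inactive switches have drive at most $-\gamma+o(1)$, so they stay inactive. Since $r_i\le1+o(1)$ on $Q$, the keys of $K_j$ have drive at least $\beta/2-o(1)$, as in Lemma 4. So they stay active.

It remains to treat $j\in J_1$ and $l\in K\setminus K_j$. Put $T_*=T_1+t_*$. Until $T_*$, the inhibitors have residual at least $\frac12-o(1)$ and remain active, and the switches have residual at least $-o(1)$. So $d_{lj}\le-1/3$ on $[T_0,T_*]$. Since $\Delta<1$, we have $a_j(T_0)=o(a_j(T_*))$. By (9),
$$z_{lj}(T_*)\le-\frac13\int_{T_0}^{T_*}a_j\le-\frac{a_j(T_*)}{7\sqrt n}.$$
After $T_*$, (9) gives $\dot a_j/a_j\le\sqrt2(R+\sqrt k)+o(1)$. By (12) and $k\le n/10^6$,
$$a_j(T_*+t)\le e^5a_j(T_*)\,e^{\sqrt p\,t/12}.$$
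Also $d_{lj}\le\gamma\Omega-\beta k+o(1)\le\gamma\Omega$. By (13), $z_{lj}$ increases after $T_*$ by at most $36e^5\gamma\,a_j(T_*)$. Since $\gamma\le2/n$, this is less than $a_j(T_*)/(7\sqrt n)$ for large $n$. So no sign condition fails.

Finally, a diagonal argument lets $T\to\infty$ so slowly that $T=o(L)$ and that (11) and the sign conditions still hold. Put $T_2=T_1+T$. Items 1 and 2 follow from the limits of $R$, $A$ and $Z_P$. By (9), each $\log a_j$ changes by $o(L)$ between $T_1$ and $T_2$. ∎

### B.3 Persistence of fitted data

The next lemma shows that later jumps do not disturb what has been learned. We will apply it twice.

**Lemma 6.** *Let $Q\subseteq S\subseteq[n]$, let $J\subseteq J_+$, and let $b>0$ be constant. Suppose that at times $T$,*
$$\|r_S\|=o(1),\qquad a_j=o(1)\ \ (j\notin J),\qquad z_{ij}\le-b\ \ (j\in J,\ i\notin S).$$
*Then the following hold uniformly for $t\ge T$.*

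1. *$\|r_S(t)\|=o(1)$ and $\int_T^\infty\|r_S\|=o(1)$. The neurons of $J$ move by $o(1)$.*
2. *For $j\in J_+\setminus J$, put $\mu_{ij}(t)=\int_T^ta_jg_{ij}r_i$. Then*
$$w_j(t)=\sum_{i\notin S}\sigma(\mu_{ij}(t))\,x_i+O(a_j(T)),\tag{14}$$
$$z_{ij}(t)\le O(a_j(T))-\tfrac\beta4a_j(t)\quad\text{whenever }i\in S\text{ or }\mu_{ij}(t)=0.\tag{15}$$
3. *A neuron outside $J$ is $o(1)$ whenever it has a nonzero gate on $S$.*

*Proof.* Work on the maximal interval starting at $T$ on which $\|r_S\|<1/2$, $\int_T^t\|r_S\|<1$, and the neurons of $J$ are inactive outside $S$.

Fix $j\in J_+\setminus J$. Write
$$w_j=v+\sum_{i\notin S}\mu_{ij}x_i,\qquad v=w_j(T)+\sum_{i\in S}\mu_{ij}x_i,\qquad V(t)=\max_{[T,t]}\|v\|.$$
Let $-y\le0$ be the minimum of $\mu_{ij}(s)$ over $i\notin S$ and $s\in[T,t]$, with $y=0$ if $S=[n]$. The coefficient $\mu_{ij}$ is constant while $z_{ij}<0$. So if $y>0$, the minimum is attained at a time when $z_{ij}\ge0$. Distinct keys have inner products in $[-2\beta,0]$, so at that time
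$$0\le z_{ij}\le\sqrt2V(t)-0.9y+2\beta qy.$$
Hence $y\le2V(t)$. This proves (14) with error $O(V)$.

Every key has inner product at most $-\beta/2$ with every other input. Also $a_j\le\sqrt2\sum_{i\notin S}\sigma(\mu_{ij})+O(V)$. These two facts give (15) with error $O(V)$. In particular, $a_j=O(V)$ whenever neuron $j$ has a nonzero gate on $S$. Therefore $\|\dot v\|=O(V\|r_S\|)$, and Grönwall's inequality gives $V=O(a_j(T))$. Items 2 and 3 follow on our interval.

Next,
$$\frac{d}{dt}\tfrac12\|r_S\|^2=-\sum_j\langle\Gamma_j,(\dot a_j,\dot w_j)\rangle,\qquad \Gamma_j=\sum_{i\in S}r_i\big(\sigma(z_{ij}),\,a_jg_{ij}x_i\big).$$
For $j\in J$ we have $\Gamma_j=(\dot a_j,\dot w_j)$. By item 3, these neurons supply output at least $\frac12-o(1)$ at each input of $S$. As in (8) and (10), it follows that $\sum_{j\in J}\|\Gamma_j\|^2\ge\frac14\|r_S\|^2$. For $j\notin J$, item 3 gives $\|\Gamma_j\|=o(1)\|r_S\|$. Thus
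$$\frac d{dt}\|r_S\|\le-\tfrac14\|r_S\|+o(1)\|\dot\theta\|.$$
By Lemma 1, both the supremum and the integral of $\|r_S\|$ are $o(1)$. The neurons of $J$ have speed $O(\|r_S\|)$, so they move by $o(1)$. None of the conditions defining our interval can fail, and the interval is $[T,\infty)$. ∎

### B.4 Phase 3: Formation of the table

Apply Lemma 6 with $(S,J,T)=(Q,J_2,T_2)$. From time $T_2$, the class $J_2$ is inactive on the keys, and every key $i$ has drive
$$d_{ij}=g_{ij}r_i-\beta\sum_{l\in K\setminus\{i\}}g_{lj}r_l+o(1).\tag{16}$$
Since $r_l\le1+o(1)$ and $\beta q=\gamma/2$, every key is $\frac14$-protected from time $T_2$.

**Lemma 7.** *Along a subsequence, the following hold for all $t\ge T_2$.*

1. *Each $j\in J_1$ is inactive on $K\setminus K_j$. From some time on, it is also inactive on $Q$.*
2. *The neurons outside $J_1$ contribute $o(1)$ to the output at each key of $K^\star$.*

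*Proof.* **The class $J_1$ arrives first.** Let $\Sigma'=\sum_{j\in J_0\cup J_1}a_j^2$, and let $T_3$ be the first time after $T_2$ at which $\Sigma'=1/10$. On $[T_2,T_3]$ every key has $h_i^+\le1/4$. So each $j\in J_0\cup J_1$ stays active on $K_j$. By (16), each $j\in J_1$ stays inactive on the other keys. By (8), $\int_{T_2}^{T_3}\Sigma'=O(1)$. Since $\Sigma'\ge\alpha^2/M^2$, the time $T_3$ is finite.

For $j\in J_1$, apply Lemma 3 with $v=\sum_{i\in K_j}x_i$ and $\|\psi\|=O(\|r_Q\|+\Sigma')$. With $\omega=\sqrt{k(1-\beta(k-1))}\ge\sqrt k/2$, we get
$$\log a_j(T_3)=-(\Delta+o(1))L+(\omega+o(1))(T_3-T_2).\tag{17}$$
The class $J_1$ is nonempty and $a_j(T_3)\le1$. Hence $T_3-T_2\le(6\sqrt k/\rho^2+o(1))L$.

After $T_2$ we have $\|r\|^2\le q+o(1)$, so by (9) every neuron grows at exponential rate at most $2\sqrt q$. For $j\in J_0$ and $T_2\le t\le T_3+o(L)$, the bound $k\le q/10^4$ therefore gives
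$$\log a_j(t)\le\Big(-\frac q8+12\sqrt{kq}+o(1)\Big)\frac L{\rho^2}\le-\Big(\frac q{200}-o(1)\Big)\frac L{\rho^2}.\tag{18}$$
So the class $J_0$ is $o(1)$ at $T_3$, and some neuron of $J_1$ has norm bounded away from zero. By (17), $\log a_j(T_3)=o(L)$ for every $j\in J_1$.

**The discarded inputs stay inactive.** Let $j\in J_1$. For $t\ge T_3$, Lemma 1 gives $a_j(t)\ge a_j(T_3)/M$, and hence $a_j(T_2)=o(a_j(t))$. A key $l\notin K_j$ has $\mu_{lj}=0$ for as long as it has been inactive since $T_2$. By (15), its pre-activation cannot reach zero. Therefore
$$z_{ij}(t)\le-\beta a_j(t)/5\qquad(i\notin K_j,\ t\ge T_3).\tag{19}$$
This proves item 1.

**The class $J_1$ fits $K^\star$.** For $j\in J_1$ and $i\in K_j$, protection and (9) give
$$z_{ij}(T_3)\ge\frac14\int_{T_2}^{T_3}a_j\ge\frac{a_j(T_3)-a_j(T_2)}{8\sqrt n}.$$
Thus $\nu_i(T_3)\ge e^{-o(L)}$ on $K^\star$. By Lemma 2, from a time $T_3+o(L)$ on, these $\nu_i$ are bounded below by a constant. Then $\|r_{K^\star}\|^2=O(-\dot{\mathcal L})$, by (8) and (10). So within a further time $\sqrt L$ there is a time $T_4$ with $\|r_{K^\star}(T_4)\|=o(1)$. By (18), the class $J_0$ is $o(1)$ up to $T_4$. This proves item 2 on $[T_2,T_4]$.

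Pass to a subsequence along which all $a_j(T_4)$ converge. Let $J\subseteq J_1\cup J_2$ consist of the neurons with a nonzero limit. By (19) and the first application of Lemma 6, these neurons have pre-activations at most a negative constant on $K\setminus K^\star$. Lemma 6 therefore applies with $S=Q\cup K^\star$ and $T=T_4$. Its item 3 gives item 2 for $t\ge T_4$, since $J_2$ is inactive on the keys. ∎

### B.5 Conclusion of the proof

**Interpolation.** By Assumption 3.2 and Lemma 5, $\nu_i(T_2)>0$ for every key. For each flow of the sequence, Lemma 2 keeps these $\nu_i$ bounded away from zero. On $Q$ we have $h_i\ge1/2$ after $T_2$. By (8) and (10), the loss tends to zero. By Lemma 1, the parameters converge.

**Lower bound.** Item 3 of the theorem follows from Lemma 7. A sum of at most $k$ distinct keys has norm at most $\sqrt k+o(1)$. So for $t\ge T_2$, Lemma 7 gives
$$|K^\star|-\sqrt{|K^\star|}\,\|r\|\le\sum_{i\in K^\star}h_i\le\sqrt k\sum_{j\in J_1}a_j^2+o(1).$$
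Suppose that $\mathcal L(t)\le\min(q,mk)/1000$. Then $t\ge T_2$, because $\mathcal L(T_2)=q/2+o(1)$. By Assumption 3.3, $\|r\|\le0.44\sqrt{|K^\star|}$. The left side is thus at least $0.56|K^\star|\ge\min(q,mk)/172$. This proves item 2.

**Upper bound.** The class $J_2$ and the negative neurons contribute at most $\sqrt n+o(1)$ to $\frac12\|\theta_\infty\|^2$. For $j\in J_0\cup J_1$, (14) gives $w_j=\sum_{i\in K}y_ix_i+o(1)$ with $y\ge0$. Put $f_j=(a_j\sigma(z_{ij}))_{i\in K}$. Since $\|y\|\le a_j/\sqrt\lambda+o(1)$,
$$a_j^2=\sum_{i\in K}y_iz_{ij}+o(1)\le\|f_j\|/\sqrt\lambda+o(1).$$
At convergence, the vectors $f_j$ sum to $\mathbf 1+o(1)$. Applying (6) in dimension $q$ completes item 1. ∎

## C Proof of Theorem 3

In this section $C$ and $c$ depend only on $\chi$. By (7), $\|G-I\|_F\le\chi$, so Assumption 1 holds with $\lambda=1-\chi$. Put $\delta=(1-\chi)/3$ and $N_*=\lceil n^{1/4}\rceil$.

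The bound on $\alpha$ ensures that $\sqrt2M^2m\alpha^2\le\delta/4$. By Lemma 1, at all times
$$\|h^+-h\|\le\delta/4,\qquad \|r\|\le\sqrt n+\delta/4,\qquad r_i\le1+\delta/4.$$
With the stated probability, the event of Lemma 9 holds and every input is initially active on some positive neuron. We assume both.

**Step 1: Interpolation.** If neuron $j$ is active on $i$, then (7) gives
$$d_{ij}\ge r_i-\chi\|r\|/\sqrt n\ge1-h_i^+-\chi-\delta/4.$$
So every input is $\delta$-protected from time $0$. By Lemma 2, (8) and (10), the loss tends to zero. By Lemma 1, the parameters converge.

For $j\in J_+$, let $b_j(t)=\max_{s\le t}a_j(s)$. Define
$$B=\sum_{j\in J_+}b_j^2,\qquad H_i=\sum_{j\in J_+}b_j\sigma(z_{ij})\ge h_i^+,\qquad U(t)=\{i:H_i(t)<\delta\}.$$
Since $\frac12\|\theta\|^2\le B+1$, it suffices to bound $B$. We have $\frac d{dt}\sqrt B\le\|\dot\theta\|$, so $B\le Cn^2$. By protection, $H_i$ is nondecreasing while it is below $\delta$. Hence $U(t)$ decreases from $[n]$ to $\emptyset$. Let $t_N$ be the first time at which $|U|<N$. Note that $r_i^2\le2$ for $i\in U$.

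**Step 2: Each positive neuron has $b_j^2\le C\sqrt n$.** Put $\mu(t)=\int_0^ta_j\,g_j\odot r$ and $V(t)=\max_{s\le t}\|\mu(s)\|$. Then $w_j=w_j(0)+X^\top\mu$ and $z_j=z_j(0)+G\mu$.

If $\mu_i(t)\ne0$, let $s\le t$ be the last time at which $z_{ij}\ge0$. Then $\mu_i(t)=\mu_i(s)$ and $z_{ij}(s)=\sigma(z_{ij}(t))$. By (7), for every $i$,
$$|\mu_i(t)|\le\sigma(z_{ij}(t))+|z_{ij}(0)|+\chi V(t)/\sqrt n.$$
Hence $\|\mu(t)\|\le\|\sigma(z_j(t))\|+\sqrt2\alpha+\chi V(t)$. Moreover,
$$\|\sigma(z_j)\|^2\le\sqrt2\,a_j\|\sigma(z_j)\|\le\sqrt2\,\|h^+\|\le C\sqrt n.$$
Taking the maximum over time gives $V\le Cn^{1/4}$. The claim follows from $a_j\le\alpha+\sqrt2V$.

**Step 3: Unfitted inputs bound the total norm.** We claim that
$$B(t_N)\le C\sqrt n\log(en/N)\qquad(N_*\le N\le n).\tag{20}$$
Let $t<t_N$, and choose $N$ inputs in $U(t)$. If $i$ is one of them and $j\in J_+$ is initially active on $i$, then protection and (9) give
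$$z_{ij}(t)\ge\delta\int_0^ta_j\ge\frac{\delta(b_j-\alpha)}{2\sqrt n}.$$
Now $H_i<\delta$ and $b_j(b_j-\alpha)\ge(b_j^2-\alpha^2)/2$. So the sum of $b_j^2$ over the positive neurons initially active on $i$ is at most $5\sqrt n$.

Average this bound over the $N$ chosen inputs. The neurons initially active on more than $N/3$ of them contribute at most $15\sqrt n$ to $B$. By Lemma 9, there are at most $C\log(en/N)$ other neurons, and Step 2 bounds each of them. Letting $t\uparrow t_N$ proves (20).

**Step 4: The bound in terms of the loss.** Fix $t$ with $r(t)\ne0$, and put $N=\lceil\|r(t)\|^2/4\rceil$. We show that
$$B(t)\le C\sqrt n\,(\mathcal L(0)/\mathcal L(t))^C.\tag{21}$$
If $N<N_*$, then $\mathcal L(0)/\mathcal L(t)\ge cn^{3/4}$, and $B\le Cn^2$ suffices. If $N\ge N_*$ and $t\le t_N$, we use (20).

Otherwise, throughout $[t_N,t]$ the inputs of $U$ carry at most half of $\|r\|^2$. Every other input has $H_i\ge\delta|r_i|/2$. This follows from $r_i\le2$ when $r_i\geq0$, and from $H_i\ge h_i>|r_i|$ when $r_i<0$. By Cauchy–Schwarz and (8),
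$$\frac\delta4\|r\|^2\le\sum_i|r_i|H_i\le\sqrt2\sum_{j\in J_+}b_ja_j\|g_j\odot r\|\le C\sqrt B\,\|\dot\theta\|.$$
Therefore
$$\frac d{dt}\log\sqrt B\le\frac{\|\dot\theta\|}{\sqrt B}\le\frac{C\|\dot\theta\|^2}{\|r\|^2}=-C\frac d{dt}\log\|r\|.$$
Integrating from $t_N$ and using (20) gives (21).

**Step 5: The remaining length.** We claim that for $s\ge t_{N_*}$,
$$\int_s^\infty\|\dot\theta\|\le C\|r(s)\|\sqrt{\log n}+CN_*.\tag{22}$$

Let $\nabla h_i=(\sigma(z_{ij}),a_jg_{ij}x_i)_j$. For any signs $\epsilon_i$, the computation behind (9) gives
$$\Big\|\sum_i\epsilon_ir_i\nabla h_i\Big\|^2\le4\sum_i\kappa_ir_i^2\le C\|\dot\theta\|^2.$$
Since $\frac d{dt}r_i^2=-2r_i\langle\nabla h_i,\dot\theta\rangle$, a suitable choice of signs yields
$$\sum_i\Big(\Big|\frac d{dt}r_i^2\Big|+\kappa_ir_i^2\Big)\le-C\dot{\mathcal L}.\tag{23}$$

Fix $t\ge t_{N_*}$ and $i\notin U(t)$. Then $\nu_i(t)\ge H_i^2/B\ge c/n^2$. While $h_i^+\le\delta$, the quantity $\nu_i$ grows at exponential rate at least $\delta$, but it is at most $\sqrt2\delta$. So for a suitable $\tau=C\log n\ge1$, the window $[t,t+\tau]$ contains a time at which $h_i^+>\delta$, and hence $h_i>3\delta/4$.

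The integral of the $i$-th term of (23) over this window is at least $c\,r_i(t)^2$. There are three cases.

- If $r_i^2\le r_i(t)^2/2$ somewhere in the window, the variation of $r_i^2$ suffices.
- If not, and $h_i\ge\delta/2$ throughout, then $\kappa_ir_i^2\ge c\,r_i(t)^2$ throughout.
- In the remaining case, $h_i$ crosses $[\delta/2,3\delta/4]$, so $r_i^2$ varies by at least $c$. During the crossing $r_i^2\le1$. As the first case does not apply, $r_i(t)^2\le2$.

If $\|r(t)\|^2\ge4N_*$, the inputs outside $U(t)$ carry at least half of $\|r(t)\|^2$. Summing over them and using (23) gives $\mathcal L(t+\tau)\le(1-c)\mathcal L(t)$.

By Cauchy–Schwarz, the trajectory has length at most $\sqrt{\tau\mathcal L(t)}$ in the window. Summing over consecutive windows gives the first term of (22). Once $\|r\|^2<4N_*$, Lemma 1 gives the second.

**Step 6: The bound at all times.** By (21), there is $c_1\in(0,1)$ such that $B\le Cn^{3/4}$ while $\|r\|^2\ge n^{1-c_1}$. Let $s$ be the later of $t_{N_*}$ and the first time at which $\|r\|^2=n^{1-c_1}$. Using also (20), we have $B(s)\le Cn^{3/4}$. By (22),
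$$\sup_t\sqrt{B(t)}\le Cn^{3/8}+Cn^{(1-c_1)/2}\sqrt{\log n}+Cn^{1/4}.$$
Hence $B\le Cn^{1-c}$ at all times. ∎

## D Auxiliary results

The vector $Xu_j$ has the law of a positive random multiple of an $\mathcal N(0,G)$ vector. So we may use the latter to study signs and order. We also use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): a $\Lambda$-Lipschitz function of a standard Gaussian vector is at least $s$ below its mean with probability at most $e^{-s^2/(2\Lambda^2)}$.

**Lemma 8.** *Suppose that the inputs are unit vectors with $G\preceq2I$, and let $U\subseteq[n]$. A given neuron is initially active on at most $|U|/3$ inputs of $U$ with probability at most $e^{-c_0|U|}$.*

*Proof.* Let $z\sim\mathcal N(0,G)$. The number of active inputs in $U$ is at least $\sum_{i\in U}\min\{1,\sigma(4z_i)\}$. This sum has mean at least $|U|\,\mathbb P(z_1\ge1/4)\ge0.4|U|$. It is $4\sqrt{2|U|}$-Lipschitz in the underlying standard Gaussian vector. Apply concentration with $s=|U|/15$. ∎

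**Proof of Proposition 1.** Since $G$ is nonsingular, the initial pre-activations are almost surely nonzero and distinct. By Lemma 8, item 1 of Assumption 3 fails with probability at most $2me^{-c_0q}$.

The two switches have independent Gaussian pre-activations. So a neuron belongs to $J_2$ with probability $1/8$, and to $J_1$ with probability $1/4$. The pre-activation of a given key and the negatives of the two switch pre-activations have nonnegative correlations $\varrho_1,\varrho_2,\varrho_3$. All three are positive with probability $\frac18+\frac1{4\pi}\sum_l\arcsin\varrho_l\ge\frac18$. Item 2 therefore fails with probability at most $(7/8)^m+q(15/16)^m$.

The matrix $G$ is invariant under permutations of the keys. So, given $j\in J_1$, the set $K_j$ is a uniform $k$-subset of $K$. Reveal the neurons one at a time. While at most $q/2$ keys are covered, a neuron of $J_1$ adds at least $k/2$ new keys in expectation. It therefore adds at least $k/4$ with probability at least $1/3$.

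Call a step successful if it adds at least $k/4$ keys, or if more than $q/2$ keys are already covered. Each step succeeds with conditional probability at least $1/12$. By the Chernoff bound, there are at least $m/24$ successes, except with probability $e^{-m/96}$. In that case $|K^\star|\ge\min(q/2,mk/96)$, which gives item 3. Adding the failure probabilities completes the proof. ∎

**Lemma 9.** *In the setting of Theorem 3, the following holds with probability at least $1-2e^{-n^{1/4}}$. For every set of $N\ge n^{1/4}$ inputs, at most $(4/c_0)\log(en/N)$ neurons are initially active on $N/3$ or fewer of them.*

*Proof.* Fix $N$ and put $s=\lceil(4/c_0)\log(en/N)\rceil$. For large $n$ we have $\log m\le c_0N/2$. By Lemma 8 and independence, the probability that some set of $N$ inputs has $s$ such neurons is at most
$$(en/N)^N\,m^s\,e^{-c_0Ns}\le(en/N)^{-N}\le e^{-N}.$$
Sum over $N\ge n^{1/4}$. ∎
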